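\documentclass{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\DB}{\mathfrak{D}}
\newcommand{\rep}{\mathcal{R}}
\newcommand{\HC}{\mathcal{C}_h}
\newcommand{\HQ}{\mathcal{Q}_h}
\newcommand{\SQ}{\mathcal{Q}_s}
\newcommand{\adom}{\mathrm{Adom}}
\newcommand{\ans}{\mathrm{Ans}}
\newcommand{\FO}{\mathrm{FO}}
\newcommand{\GAV}{\mathsf{GAV}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\RCQA}{\mathcal{R}\text{-}\mathrm{CQA}}

\title{A Short Proof of $\Theta^p_2$-Completeness for\\ Consistent Query Answering over Logic-Based Repairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fr\"ohlich, Meier, Pardal and Virtema determined the data complexity of consistent query answering in their logic-based repair framework, in the annotation unaware case without soft constraints. The problem is in $\Theta^p_2$ whenever the constraints and queries are first-order. It is $\Theta^p_2$-hard for some choice of tuple-generating dependencies, atomic hard and soft queries, and a conjunctive query. We give a short proof of this theorem. Our lower bound uses the single dependency $S(x)\land S(y)\to E(x,y)$ and starts from the definition of $\Theta^p_2$. The only result we assume is the $\NP$-completeness of satisfiability.
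\end{abstract}

\section{Introduction}

A database that violates its integrity constraints can usually be corrected in many ways. The corrections that stay closest to the original data are its \emph{repairs}, and \emph{consistent query answering} (CQA) asks which answers are common to all of them~\cite{ABC}. The difficulty of this task depends on how closeness is measured.

Fr\"ohlich et al.~\cite{FMPV} let logical formulae make this choice. \emph{Hard queries} say which answers a repair may not lose or gain, and the distance from the original database counts the answers to \emph{soft queries} that have changed. Their most general result on CQA~\cite[Thm.~18]{FMPV} concerns annotation unaware repairs without soft constraints. It places the problem in $\Theta^p_2$ for first-order constraints and queries, and gives a matching lower bound for tuple-generating dependencies (tgds), atomic hard and soft queries, and a conjunctive query. The lower bound uses 24 tgds to encode satisfying assignments of two formulae, maximise their numbers of true variables, and test whether these numbers agree. It also relies on the $\Theta^p_2$-completeness of that test, due to Spakowski and Vogel~\cite{SV}.

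\paragraph{Our contribution.}
We prove the whole theorem (Theorem~\ref{thm:main}) with one tgd and three relation symbols in the lower bound, and without assuming any problem to be $\Theta^p_2$-hard. The tgd makes the repairs of a database the maximum cliques of a graph. A machine that asks logarithmically many oracle questions has only polynomially many possible runs, so we give each run its own part of the graph. A short count shows that every maximum clique lies in the part of the correct run, and the query asks whether that run accepts. The upper bound is a binary search, as in~\cite{FMPV}.

Our tgd is a global-as-view ($\GAV$) dependency. The proof therefore also gives $\Theta^p_2$-completeness for $\GAV$ constraints with atomic hard and soft queries, a case listed as $\coNP$-hard in~\cite[Table~2]{FMPV}.

\paragraph{Related work.}
The closest earlier result is by Lopatenko and Bertossi~\cite{LB}, who prove $\Theta^p_2$-completeness of CQA for cardinality repairs under denial constraints; see~\cite{LMV} for the setting of existential rules. They represent maximum independent sets as repairs~\cite[Lemma~4]{LB}, and our encoding of cliques is that idea applied to the complement graph. Our lower bound could also be obtained by combining this encoding with a known hardness result for graphs, but the work would then sit in the proof of that result. Lopatenko and Bertossi start from Krentel's theorem on the clique number modulo a given integer~\cite{Krentel}, analyse a graph gadget in five cases, and then connect many such gadgets~\cite[Lemmas~5 and~6]{LB}. Spakowski and Vogel~\cite{SV} reach the comparison of clique numbers through a special acceptance mode for nondeterministic machines and complete problems for formulae. Creignou et al.~\cite[Sections~3 and~4]{CPW} pass from oracle machines to maximum independent sets through three intermediate problems.

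Lemma~\ref{lem:clique} replaces such a chain by one construction, whose ingredients are known. Krentel~\cite{Krentel} characterised the correct oracle answers as a lexicographic maximum. The graph of compatible literals is Karp's~\cite{Karp}. Repeating clauses to give them weight is standard and appears, for example, in~\cite[Lemma~4.2]{CPW}. Chang et al.~\cite{CGL} use clique sizes to identify the correct path of an oracle computation in their study of approximation. What we add is a way of combining these ideas that needs no intermediate complete problem and no gadget analysis.

\section{Preliminaries}

The class $\Theta^p_2$ consists of the languages decidable in deterministic polynomial time with $O(\log n)$ questions to an $\NP$ oracle. Hardness refers to polynomial-time many-one reductions. We use Cook's theorem~\cite{Cook}: satisfiability of propositional formulae in conjunctive normal form (CNF) is $\NP$-complete. Graphs are finite, simple and undirected. A \emph{maximum clique} is a set of pairwise adjacent vertices of the largest possible cardinality.

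\subsection{Databases and query languages}

We work in the annotation unaware setting of~\cite[Appendix~A]{FMPV}, where only the presence or absence of a fact matters. A \emph{database} $\DB$ is thus a finite relational structure over a fixed schema, and its \emph{active domain} $\adom(\DB)$ is the set of values occurring in it. If the schema has types, all tuples are understood to respect them.

In first-order logic ($\FO$), quantifiers range over the active domain. A free variable may take a value outside it, and relational atoms containing that value are false. We write $\ans(\DB,q)$ for the set of tuples over $\adom(\DB)$ that satisfy $q$ in $\DB$. A fixed formula can be evaluated in polynomial time by trying all values of its quantified variables.

A \emph{conjunctive query} is an existentially quantified conjunction of relational atoms. A \emph{tgd} is a sentence $\forall\vec x\,(\alpha(\vec x)\to\exists\vec y\,\beta(\vec x,\vec y))$ with conjunctions of relational atoms $\alpha$ and $\beta$, such that $\alpha$ mentions all of $\vec x$. It is $\GAV$ if $\vec y$ is empty and $\beta$ is one atom.

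\subsection{Repairs and consistent query answering}

A \emph{repair framework} $\rep=(\HC,\emptyset,\HQ,\SQ)$ has a consistent finite set $\HC$ of sentences (hard constraints), a pair $\HQ=(\HQ^+,\HQ^-)$ of finite sets of formulae (hard queries), and a finite set $\SQ$ of formulae (soft queries). The entry $\emptyset$ records that there are no soft constraints.

\begin{definition}[\cite{FMPV}]\label{def:repair}
Let $\DB$ be a database, and let $\vec a$ range over the tuples from $\adom(\DB)$ of the appropriate length. A database $\DB'$ is a \emph{candidate} for $\DB$ if
\begin{enumerate}[(1)]
\item $\adom(\DB')\subseteq\adom(\DB)$,
\item $\DB'\models\HC$,
\item $\DB\models\phi(\vec a)$ implies $\DB'\models\phi(\vec a)$, for all $\phi\in\HQ^+$ and all $\vec a$,
\item $\DB'\models\phi(\vec a)$ implies $\DB\models\phi(\vec a)$, for all $\phi\in\HQ^-$ and all $\vec a$.
\end{enumerate}
The distance $d_{\SQ}(\DB,\DB')$ is the number of pairs $(\phi,\vec a)$ with $\phi\in\SQ$ such that $\phi(\vec a)$ holds in exactly one of $\DB$ and $\DB'$. An \emph{$\rep$-repair} of $\DB$ is a candidate at minimum distance from $\DB$.
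\end{definition}

Each fixed framework $\rep$ and query $q$ define the following problem. For Boolean $q$ the tuple $\vec t$ is empty, and we omit it.

\begin{center}
\begin{tabular}{rl}
\toprule
\textbf{Problem:} & $\RCQA(q)$\\
\midrule
\textbf{Instance:} & A database $\DB$ and a tuple $\vec t$ over $\adom(\DB)$\\
\textbf{Question:} & Do all $\rep$-repairs $\DB'$ of $\DB$ satisfy $\vec t\in\ans(\DB',q)$?\\
\bottomrule
\end{tabular}
\end{center}

\section{Complexity of consistent query answering}

\subsection{Oracle computations and maximum cliques}

We first show how to read the outcome of a $\Theta^p_2$ computation from any maximum clique of a graph.

\begin{lemma}\label{lem:clique}
Let $L\in\Theta^p_2$. From a word $w$ one can compute in polynomial time a graph $G$ and a set $U$ of its vertices such that, for every maximum clique $X$ of $G$,
\[
X\cap U\neq\emptyset \iff w\in L.
\]
\end{lemma}

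\begin{proof}
Let $M$ be a $\Theta^p_2$ machine for $L$. By Cook's theorem, we may take its oracle to be CNF satisfiability. After adding a clock, a counter and dummy questions, we may assume that on input $w$ it runs in polynomial time and asks about exactly $k=O(\log|w|)$ CNF formulae, whatever answers it receives. Put $N\coloneqq 2^k$, which is polynomial in $|w|$.

\smallskip\noindent\emph{The runs.}
For $0\le b<N$, let \emph{run $b$} be the run of $M$ on $w$ that receives the $k$ binary digits of $b$ as answers, most significant first, with $1$ meaning ``satisfiable''. Let $\varphi_b$ be the conjunction of the formulae answered $1$ in run $b$, with their variables renamed apart. (The empty conjunction is true.) Let $c$ be the run in which all answers are correct. Then
\begin{equation}\label{eq:largest}
c\text{ is the largest }b\text{ for which }\varphi_b\text{ is satisfiable.}\tag{$*$}
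\end{equation}
Indeed, $\varphi_c$ is a conjunction of satisfiable formulae on disjoint variables. If $b>c$, then the first digit at which they differ is $1$ in $b$ and $0$ in $c$. At that point both runs ask about the same formula, which is therefore an unsatisfiable conjunct of $\varphi_b$.

\smallskip\noindent\emph{The graph.}
Let $r$ be the largest number of clauses in any $\varphi_b$, and put $m\coloneqq Nr+1$. For each $b$, form a list of exactly $m+b$ clauses: write every clause of $\varphi_b$ down $N$ times, and fill the remaining positions with the clause $(z)$, where $z$ is a fresh variable.

The vertices of $G$ are the triples $(b,i,\ell)$ such that $\ell$ is a literal of the $i$th clause of list $b$. Two vertices $(b,i,\ell)$ and $(b',i',\ell')$ are adjacent if
\[
b=b',\qquad i\neq i',\qquad\text{and $\ell$ and $\ell'$ are not complementary.}
\]
Let $U$ consist of the vertices $(b,i,\ell)$ for which run $b$ accepts. Simulating the $N$ runs needs no oracle, so $G$ and $U$ are computable in polynomial time.

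\smallskip\noindent\emph{Correctness.}
Take an assignment satisfying $\varphi_c\land z$ and choose one true literal in each position of list $c$. This gives a clique of size $m+c$.

Now let $X$ be a maximum clique, so $|X|\ge m+c>0$. Its vertices come from a single list $b$ and occupy distinct positions of it. Hence $m+c\le|X|\le m+b$. It follows that $c\le b$ and that $X$ misses at most $b-c<N$ positions of the list. Every clause of $\varphi_b$ was written down $N$ times, so $X$ picks a literal from at least one copy of each. No two of these literals are complementary, and therefore $\varphi_b$ is satisfiable. By~\eqref{eq:largest} we get $b\le c$, and so $b=c$. Thus $X$ meets $U$ exactly when run $c$ accepts, that is, when $w\in L$.
\end{proof}

\begin{example}
Suppose that $M$ asks about one formula $\alpha$, so $N=2$. List $0$ has $m$ copies of $(z)$ and gives a clique of size $m$. List $1$ has $m+1$ positions and contains every clause of $\alpha$ twice. Its largest clique has size $m+1$ if $\alpha$ is satisfiable, and at most $m-1$ otherwise. In both cases the correct answer gives the larger clique.
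\end{example}

\subsection{Upper and lower bounds}

\begin{theorem}\label{thm:main}
For every repair framework $\rep=(\HC,\emptyset,\HQ,\SQ)$ with $\HC,\HQ^+,\HQ^-,\SQ\subseteq\FO$ and every $q\in\FO$, the problem $\RCQA(q)$ belongs to $\Theta^p_2$. There are a Boolean conjunctive query $q$ and such a framework, with one $\GAV$ tgd in $\HC$ and only atoms in $\HQ^+$, $\HQ^-$ and $\SQ$, for which $\RCQA(q)$ is $\Theta^p_2$-hard.
\end{theorem}

\begin{proof}
\emph{Membership.}
Let $\langle\DB,\vec t\rangle$ be an instance. Let $s$ be the number of pairs $(\phi,\vec a)$ with $\phi\in\SQ$ and $\vec a$ a tuple for $\phi$ over $\adom(\DB)$. Then $s$ is polynomial in the size of $\DB$ and bounds all distances. Give a candidate $\DB'$ the cost
\[
2\,d_{\SQ}(\DB,\DB')+
\begin{cases}
1 & \text{if }\vec t\in\ans(\DB',q),\\
0 & \text{otherwise.}
\end{cases}
\]
Let $\mu$ be the least cost of a candidate, or $2s+1$ if there is no candidate. A candidate that is not a repair costs more than every repair. Hence $\mu$ is even exactly when some repair $\DB'$ has $\vec t\notin\ans(\DB',q)$, and the instance is positive exactly when $\mu$ is odd.

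For $0\le j\le 2s$, the test $\mu\le j$ is in $\NP$: guess a database $\DB'$ over $\adom(\DB)$, check conditions (1)--(4), and check that its cost is at most $j$. The guess has polynomial size because the schema is fixed, and the checks take polynomially many evaluations of fixed first-order formulae. Binary search finds $\mu$ with $\lceil\log_2(2s+2)\rceil$ such tests.

\smallskip\noindent\emph{Hardness.}
Take a schema with one type, unary relation symbols $S$ and $T$, and a binary relation symbol $E$. Define
\begin{align*}
\HC &\coloneqq \{\forall x\forall y\,(S(x)\land S(y)\to E(x,y))\}, &
\SQ &\coloneqq \{S(x)\},\\
\HQ^+=\HQ^- &\coloneqq \{E(x,y),\,T(x)\}, &
q &\coloneqq \exists x\,(S(x)\land T(x)).
\end{align*}
The set $\HC$ is consistent, since it holds whenever $S$ is empty. Given $L\in\Theta^p_2$ and a word $w$, compute $G$ and $U$ by Lemma~\ref{lem:clique}. With $V$ the vertex set of $G$, let $\DB$ be the database
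\[
S^\DB\coloneqq V,\qquad T^\DB\coloneqq U,\qquad
E^\DB\coloneqq\{(u,v)\in V^2\mid u=v\text{ or $u$ is adjacent to $v$}\}.
\]
Conditions (1), (3) and (4) of Definition~\ref{def:repair} say precisely that $\DB'$ leaves $E$ and $T$ unchanged and interprets $S$ by a set $X\subseteq V$. Condition (2) then says that $X$ is a clique, and the distance is $|V|-|X|$. So the repairs of $\DB$ correspond exactly to the maximum cliques $X$ of $G$; in particular, a repair exists. The repair given by $X$ satisfies $q$ if and only if $X\cap U\neq\emptyset$. By Lemma~\ref{lem:clique}, we conclude that $\DB\in\RCQA(q)$ if and only if $w\in L$.
\end{proof}

\section{Conclusions and future work}

We have derived the $\Theta^p_2$-completeness theorem of Fr\"ohlich et al.\ from Cook's theorem alone. The reduction shows that the full complexity already arises when a repair can only delete facts from one unary relation, subject to one $\GAV$ dependency. Two directions lie outside the scope of this proof:
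\begin{itemize}
\item With annotation aware distances and annotations written in binary, distances may be exponentially large, and the binary search no longer stays within $\Theta^p_2$. How does the complexity depend on the semiring?
\item Our lower bound concerns one particular dependency. Which fixed sets of $\GAV$ dependencies, with atomic hard and soft queries, make CQA tractable?
\end{itemize}

\begin{thebibliography}{10}

\bibitem{ABC}
M.~Arenas, L.~Bertossi, and J.~Chomicki.
Consistent query answers in inconsistent databases.
In \emph{Proc.\ PODS}, pages 68--79, 1999.

\bibitem{CGL}
R.~Chang, W.~I. Gasarch, and C.~Lund.
On bounded queries and approximation.
\emph{SIAM Journal on Computing}, 26(1):188--209, 1997.

\bibitem{Cook}
S.~A. Cook.
The complexity of theorem-proving procedures.
In \emph{Proc.\ STOC}, pages 151--158, 1971.

\bibitem{CPW}
N.~Creignou, R.~Pichler, and S.~Woltran.
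Do hard SAT-related reasoning tasks become easier in the Krom fragment?
\emph{Logical Methods in Computer Science}, 14(4), 2018. arXiv:1711.07786.

\bibitem{FMPV}
N.~Fr\"ohlich, A.~Meier, N.~Pardal, and J.~Virtema.
A logic-based framework for database repairs.
In \emph{Proc.\ KR}, 2025. Our references are to arXiv:2306.15516, version of March 2025.

\bibitem{Karp}
R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum Press, 1972.

\bibitem{Krentel}
M.~W. Krentel.
The complexity of optimization problems.
\emph{Journal of Computer and System Sciences}, 36(3):490--509, 1988.

\bibitem{LB}
A.~Lopatenko and L.~Bertossi.
Complexity of consistent query answering in databases under cardinality-based and incremental repair semantics.
In \emph{Proc.\ ICDT}, 2007. Our references are to the extended version, arXiv:1605.07159.

\bibitem{LMV}
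T.~Lukasiewicz, E.~Malizia, and A.~Vaicenavi\v{c}ius.
Complexity of inconsistency-tolerant query answering in Datalog+/-- under cardinality-based repairs.
In \emph{Proc.\ AAAI}, pages 2962--2969, 2019.

\bibitem{SV}
H.~Spakowski and J.~Vogel.
$\Theta^p_2$-completeness: A classical approach for new results.
In \emph{Proc.\ FSTTCS}, pages 348--360, 2000.

\end{thebibliography}

\end{document}
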